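# Delay Sensitive Communications over Markov-Modulated Channels: Exponential-Time Completeness and a Sharp Guarantee for Largest-Delay-First

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Huang and Zhao modeled admission control and channel allocation for real-time secondary users as a Markov decision process. In their model a session is terminated once its accumulative delay exceeds a tolerance $D$. We ask whether this problem can be solved efficiently, and what is lost by using a simple rule instead.

First, when an explicitly given finite Markov chain modulates channel availability, deciding the optimal average revenue is EXP-complete. Thus no polynomial-time algorithm exists. This holds although all users are identical and only one channel is random. The hard instances use a multi-state channel model and a very small per-slot completion probability $P_f$.

Second, fix the admission threshold and suppose that $\varepsilon=P_f(D+1)\le 1/4$. Largest-delay-first allocation with tolerance at least $(2+8\varepsilon)(D+1)$ then causes no more forced terminations, in expectation, than any policy with tolerance $D$, even one that knows the future channel states. This holds for all numbers of users and channels and for every exogenous channel process. For largest-delay-first, the factor two cannot be lowered.

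**Index Terms:** Admission control, Markov decision process, computational complexity, largest-delay-first, resource augmentation.

## I. Introduction

A real-time session on borrowed spectrum can survive only a limited amount of interruption. When primary users reclaim channels, the operator must choose which sessions to interrupt, and that choice determines which sessions survive the next shortage. Wang, Huang and Zhao [1] formulated this problem as a Markov decision process (MDP). Finding its solution expensive, they proposed threshold admission with largest-delay-first (LDF) allocation, and a rollout refinement. Their state is a histogram of the delays of identical users, so it is natural to hope that this symmetry leads to an efficient exact algorithm.

The closest hardness results depend on distinguishing many kinds of customers. Papadimitriou and Tsitsiklis [2] proved that controlling a multiclass queueing network is EXP-complete. Papadimitriou *et al.* [3] proved that online stochastic matching is PSPACE-hard to approximate. In those problems, a routing structure or a graph encodes the computation. The model of [1] has one station and one class of users.

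Rules that serve the most endangered customer first have a long history. They are optimal for certain symmetric queues [4], stochastic makespan problems [5], and convex lateness costs at a single server [6]. Delay-based rules also attain optimal decay rates in many-channel packet systems [7], [8]. LDF is an instance of least-laxity-first, which has been analyzed with faster machines [10] in the resource augmentation framework that goes back to [9]. These results do not bound the forced termination rate when delay accumulates only during interruptions. Proposition 3 of [1] states that LDF is optimal under threshold admission for independent, identical two-state channels. We do not use that statement.

We allow more general channel processes and prove two results.

* **Optimal control is intractable** (Theorem 1). For Markov-modulated channels the MDP is EXP-complete, both with free admission and with a fixed threshold. The hard instances have many modulating states and very small $P_f$.
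* **About twice the tolerance replaces optimal allocation** (Theorem 2). This requires a fixed threshold and $P_f(D+1)\le1/4$, so that the tolerance is short compared with a session. The guarantee has no additive error and does not depend on the system size. It therefore remains informative when terminations are extremely rare.

The reduction follows [2] in simulating a machine by phases of a schedule. Like [3], it reads a score from the first-order effect of rare events. Its new ingredient is a memory made of identical users, whose delays behave as tokens on a cycle. The guarantee for LDF uses a second-class-particle coupling of marginal costs.

Sections II and III give the model and the optimization problem. Section IV determines its complexity, Section V analyzes LDF, and Section VI concludes. The supporting constructions and lemmas are in the Appendix.

## II. System Model

The user model is that of [1]. There are $J$ channels, of which $m_t$ are available in slot $t$. After sensing, the operator admits at most $J$ users from an infinite backlog, each with delay zero. It then *serves* at most $m_t$ users and *stalls* the others.

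* A served user completes its session with probability $P_f\in(0,1)$, independently of everything else. Otherwise its delay is unchanged.
* A stalled user gains one unit of delay. If its delay was already $D$, it is forced to terminate.

Throughout, we write
$$p=P_f,\qquad q=1-p,\qquad K=D+1 .$$
(In [1], the letters $p,q$ denote channel parameters.)

The channel process is exogenous: it is independent of the decisions and of the completion events. It is *Markov-modulated* if the set of available channels is a function of an observed finite Markov chain.

Under a *fixed threshold* $N$, every departing user is replaced in the next slot, so exactly $N$ users are always present. As in the analysis of thresholds in [1], the limit on admissions per slot is waived if $N>J$. LDF serves the $\min(m_t,N)$ users with the largest delays.

## III. Problem Formulation

### A. The State and Control Spaces

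For Markov-modulated channels, the state consists of the modulating state and the histogram of delays. A control specifies how many users to admit and how many to serve at each delay.

The population never exceeds $2JK$. Indeed, a user with delay at most $\ell$ was just admitted, or was served in the previous slot, or had delay at most $\ell-1$ in the previous slot. By induction there are at most $2J(\ell+1)$ such users.

### B. The Objective Function

The operator earns $R_c$ per completion and $R_t$ per user per slot, and pays $C_q$ per forced termination. Let $A^*$ be the optimal long-run average revenue, starting from an empty system.

An instance lists $J$ and $D$ in unary, the modulating chain as an explicit table, and the remaining rational parameters in binary.

## IV. Complexity of the MDP Problem

**Theorem 1.** *For Markov-modulated channels, the following hold.*

1. *Deciding whether $A^*$ is at least a given rational is EXP-complete.*
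2. *Under the fixed threshold $N=J$, deciding whether the least long-run rate of forced terminations is at most a given rational is EXP-complete.*
3. *It is PSPACE-hard to estimate either quantity to inverse-polynomial additive accuracy, even when $1/P_f$ and the rewards are polynomially bounded.*

*The hard instances have $m_t\in\{0,J-1,J\}$ and $P_f(D+1)(D+2)\le1$. All channels but one follow a common deterministic periodic pattern.*

By the time hierarchy theorem, the problems in parts 1 and 2 have no polynomial-time algorithm. This conclusion needs no unproven assumption.

### A. A Token Game

We use two published results. Every language in P has a public-coin interactive proof whose verifier uses polynomial time and logarithmic space [11]. Every language in PSPACE has a public-coin interactive proof with a polynomial-time verifier [12]. Apply the first result to an exponentially padded input, and let $\omega$ denote the verifier's configuration. This gives the following form.

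**Fact 1.** *Fix a language in EXP. From an input, one can compute in polynomial time a power of two $H\ge2$, a bit string $\omega_0$, and Boolean circuits for a map $\Phi$ and an accepting set, with the following property.*

*Start at $\omega_0$ and repeat $H-1$ times: a fair coin $b$ is tossed, a player who sees it chooses a bit $a$, and $\omega$ becomes $\Phi(\omega,b,a)$. The largest probability $v$ of ending in the accepting set is at least $2/3$ for inputs in the language, and at most $1/3$ otherwise.*

*For a language in PSPACE, $H$ can be taken polynomially bounded.*

**Definition 1 (Token Game).** A *configuration* is a multiset of $J$ tokens on $\mathbb Z_K$. Play consists of repeated *frames*. A frame reveals a fair coin $b$ and then runs through a fixed list of *rounds*.

Each round has a function $g:\mathbb Z_K\to\mathbb Z$, independent of $b$, and the player scores $\sum_i g(x_i)$. If the round is *active*, the player must then advance exactly one token by one position. Whether a round is active may depend on $b$.

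**Proposition 1.** *From the data of Fact 1, one can construct in polynomial time a token game whose functions $g$ take values in $\{-(J+3),0,1\}$ and whose last round is inactive. Put $\gamma=v/H$. There are functions $\beta(x)\in[0,2]$ and $\Delta(x,b)\ge-2$, and a class of synchronized configurations, with these properties.*

* *(a) $\frac12(\Delta(x,0)+\Delta(x,1))\le\gamma$, with equality when $x$ is synchronized.*
* *(b) Every play of a frame from $x$ to $x'$ with coin $b$ satisfies*
$$\mathrm{score}+\beta(x')-\beta(x)\le\Delta(x,b).$$
* *(c) For all $x$ and $b$, some play ends in a synchronized configuration. If $x$ is synchronized, this play can be chosen to give equality in (b).*

The construction is in Appendix A. Property (c) provides recovery from any configuration, which we need because completions corrupt the memory.

### B. Proof of Theorem 1

The MDP has exponentially many states and controls. Linear programming solves a finite average-reward MDP in time polynomial in its explicit size [13, Ch. 9]. Hence both decision problems are in EXP.

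For hardness, take the game of Proposition 1, with $J$ channels and $D=K-1$. We first treat part 1, with $R_c=2/p$, $R_t=0$ and $C_q=1$.

**Step 1: the channel process.** Let $\mathsf G$, $\mathsf S$ and $\mathsf O$ denote slots with $m_t=J$, $J-1$ and $0$. In an $\mathsf S$ slot, channel $J$ is the unavailable one. For a round with function $g$, put
$$u_j=J+8-g(-j)+g(-j-1)\ \ge 4,\qquad 0\le j<K,$$
with arguments modulo $K$. Represent the round by the word
$$\mathsf G^{u_0-3}\,\mathsf O\;\mathsf G^{u_1-1}\,\mathsf O\cdots\mathsf G^{u_{K-1}-1}\,\mathsf O\;\mathsf G\,\mathsf X,$$
where $\mathsf X=\mathsf S$ if the round is active and $\mathsf X=\mathsf G$ otherwise. This word has length $K(J+8)$. Every $\mathsf O$ or $\mathsf S$ slot is preceded by a $\mathsf G$ slot of the same round.

Concatenating these words gives a frame of polynomial length $\Lambda$. The modulating state is the coin together with the position in the frame. Only channel $J$ depends on the coin.

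Suppose that exactly $J$ users are present throughout a frame, all available channels are used, and nobody completes. Since a terminated user is replaced at delay zero, delays evolve modulo $K$. The $K$ outages of a round return every delay to its starting value, and an $\mathsf S$ slot advances one chosen delay. The frame is therefore a play of the token game.

For a token starting a round at $x$, the sum of its delays over the slots of that round is
$$h(x)=\sum_j u_j\,\big((x+j)\bmod K\big).$$
We have
$$h(x+1)-h(x)=K(J+8)-Ku_{K-1-x}=K\big(g(x+1)-g(x)\big).$$
So the sum of all delays over all slots of the frame is
$$Y_0+K\cdot\mathrm{score},\tag{1}$$
where $Y_0=J\sum_{\text{rounds}}(h(0)-Kg(0))$ and $|Y_0|/K\le2J\Lambda$. Set
$$B=4JK\Lambda,\qquad p=\frac1{10HB^2}.$$

**Step 2: a conservation law.** For $0\le x\le K$, let
$$\psi(x)=\frac{1-q^x}{1-q^K},\qquad \kappa=\psi(1)\in[1/K,1].$$
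Then $\psi(0)=0$, $\psi(K)=1$, and $\psi(x+1)-\psi(x)=\kappa-p\psi(x)$. Concavity and the bound $1+q+\dots+q^{K-1}\ge K(1-pK)$ give
$$x/K\le\psi(x)\le x/K+pK.\tag{2}$$

In slot $t$, let $\sigma_t$ users be served and $k_t$ stalled. Let $\Psi_t$ be the sum of $\psi$ over the delays of the users present. Adding the contributions of the users, we get
$$E[\text{terminations in slot }t+\Psi_{t+1}-\Psi_t]=E[\kappa k_t-p\Psi_t].$$
Since $\Psi_t$ is bounded, the long-run revenue of any policy is the long-run average of
$$E[2\sigma_t-\kappa k_t+p\Psi_t].\tag{3}$$

**Step 3: the cost of leaving the game.** Give each channel an independent completion coin in each slot, with success probability $p$. A served user completes when the coin of its channel succeeds. Let $\eta_t$ be the number of successes in slot $t$.

Call a frame *quiet* if it contains no success. This event is independent of $b$ and of the past, and it fails with probability at most $pJ\Lambda\le pB/4$.

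Define, with the sum taken over one frame,
$$z_t=2m_t-\kappa(J-\eta_{t-1}-m_t)^+,\qquad X=\sum_t(z_t-2\sigma_t+\kappa k_t).$$
The mean $Z_0=E\sum_tz_t$ does not depend on the policy. It is computable in polynomial time, because $E(J-\eta_t)^+=Jq$ and $E(1-\eta_t)^+=q^J$.

Pair each $\mathsf O$ or $\mathsf S$ slot $t+1$ with the preceding $\mathsf G$ slot $t$. The pair contributes
$$(2-\kappa)(J-\sigma_t)+\kappa k_t+2(m_{t+1}-\sigma_{t+1})+\kappa d$$
to $X$, where
$$d=k_{t+1}-(J-\eta_t-m_{t+1})^++(J-\sigma_t).$$
Here $d\ge0$, since $k_{t+1}\ge(\sigma_t-\eta_t-m_{t+1})^+$. An unpaired $\mathsf G$ slot contributes $2(J-\sigma_t)+\kappa k_t$.

Each term is a nonnegative integer times a coefficient of at least $\kappa$. Thus either $X=0$ or $X\ge1/K$. If the frame is quiet and $X=0$, then exactly $J$ users are always present and all available channels are used, so the frame is a play of the token game.

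Finally, put
$$\Gamma=-\frac Xp+\sum_t\Psi_t-\frac{Y_0}K .$$
By (3), the long-run revenue per frame is $Z_0+pY_0/K$ plus $p$ times the long-run average of $E\Gamma$. Also,
$$\Big|\sum_t\Psi_t-Y_0/K\Big|\le B.$$

**Step 4: an upper bound for every policy.** Let $x$ be the delays present before the first admission of a frame, padded with zeros to size $J$. If more than $J$ users are present, set $\beta=\Delta=0$ for that state. Define $x'$ likewise for the next frame, and write
$$\Theta=\Gamma+\beta(x')-\beta(x).$$
There are three cases.

* If the frame is quiet and $X=0$, then (1), (2) and Proposition 1(b) give $\Theta\le\Delta(x,b)+pB$.
* If it is quiet and $X>0$, then $\Theta\le B-1/(pK)+2\le-2\le\Delta(x,b)$.
* If it is not quiet, then $\Theta\le B+2\le\Delta(x,b)+B+4$.

By Proposition 1(a),
$$E\Theta\le\gamma+pB+\tfrac14pB(B+4)\le\gamma+pB^2.$$

**Step 5: a matching policy.** Admit users only to bring the population up to $m_t$, and use every available channel. In each frame, choose the stalled users by Proposition 1(c) until a completion occurs, and arbitrarily after that. This policy always has $X=0$.

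A quiet frame ends synchronized. Hence every frame after the first is both quiet and initially synchronized with probability at least $1-pB/2$. On this event $\Theta\ge\Delta(x,b)$, and the conditional mean of $\Delta(x,b)$ is $\gamma$. Otherwise $\Theta\ge-B-2$. Thus
$$E\Theta\ge\gamma-\tfrac12pB(B+3)\ge\gamma-pB^2.$$

**Step 6: conclusion.** The $\beta$ terms telescope over frames, so
$$\left|\frac{\Lambda A^*-Z_0}{p}-\frac{Y_0}{K}-\frac vH\right|\le\frac1{10H}.$$
Comparing $A^*$ with
$$\frac1\Lambda\Big(Z_0+\frac{pY_0}{K}+\frac p{2H}\Big)$$
therefore decides the language. In both cases $A^*$ is at distance at least $p/(15H\Lambda)$ from this number. All numbers have polynomial bit length, which proves part 1.

For part 2, fix $N=J$ and take $R_c=R_t=0$, $C_q=1$. Delete the terms $2\sigma_t$ from (3) and from $X$, and take $z_t=-\kappa(J-m_t)$. Then $X=\kappa\sum_t(m_t-\sigma_t)$. Steps 4–6 apply with the threshold rule for admission.

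For part 3, start from a PSPACE language. Then $H$, $1/p$, $R_c$ and the inverse of the gap are all polynomially bounded. ∎

## V. Suboptimal Control

### A. A Guarantee for Largest-Delay-First

Fix a threshold $N$ and start with all delays zero. Let $F_\pi(D)$ be the expected number of forced terminations in the first $T$ slots under policy $\pi$ and tolerance $D$. The policy may randomize, leave channels idle, and know the whole sequence $(m_t)$. It may not know future completions.

**Theorem 2.** *Consider any exogenous channel process, any $N$ and $T$, and any such policy $\pi$. If integers $L\le D'$ satisfy $Lq^L\ge D$, then*
$$F_{\rm LDF}(D')\le\frac{D+1}{q^L\,(D'+1-L)}\,F_\pi(D).\tag{4}$$
*In particular, $F_{\rm LDF}(D')\le F_\pi(D)$ in each of the following cases:*

1. *$\varepsilon=P_f(D+1)\le1/4$ and $D'\ge(2+8\varepsilon)(D+1)$;*
2. *$P_f(D+1)(D+2)\le1$ and $D'\ge2D+2$.*

Case 2 covers the hard instances of Theorem 1(2). It also covers the values $P_f=0.01$ and $D=5$ simulated in [1]. For those values, LDF with tolerance 12 matches every policy with tolerance 5 at the same threshold.

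We first remove the terminations from the model. Regard the system as $N$ *seats*, each always occupied.

**Definition 2 (Runs and Excess).** A *run* is the period in one seat between consecutive completions, truncated at times $0$ and $T$. Let $W$ be the number of stalls in a run. In the *unlimited system* nobody is terminated, so the delay of a seat is the number of stalls so far in its current run. For real $\ell\ge0$, the *excess* of a policy is
$$\mathcal E_\pi(\ell)=E\sum_{\text{runs}}(W-\ell)^+ .$$

Completions are memoryless and terminated users are replaced. So a policy with tolerance $D$ is also a policy for the unlimited system, and
$$F_\pi(D)=E\sum_{\text{runs}}\Big\lfloor\frac W{D+1}\Big\rfloor\ \ge\ \frac{\mathcal E_\pi(D)}{D+1}.\tag{5}$$

**Proposition 2.** *In the unlimited system, for every $p\in(0,1)$, integer $L\ge0$ and policy $\pi$,*
$$\mathcal E_{\rm LDF}(L)\le q^{-L}\,\mathcal E_\pi(Lq^L).$$

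*Proof.* Condition on the sequence $(m_t)$. Put $\alpha=q^{-L}$ and $\varphi(u)=(u-L)^+$.

Let $V_t(x)$ be the expected number of stalls at delay at least $L$ in slots $t,\dots,T-1$, under LDF from the delay vector $x$. Define
$$U_t(x)=V_t(x)+\sum_i\varphi(x_i).$$
Thus $U_0(0)=\mathcal E_{\rm LDF}(L)$.

For a set $S$ of seats, consider stalling $S$ in slot $t$ and applying LDF to the other seats. With $x'$ the resulting vector, let
$$Q_t(x,S)=E\Big[U_{t+1}(x')+\sum_{j\text{ completes}}\varphi(x_j)\Big].$$
Then $Q_t(x,\emptyset)=U_t(x)$.

A bar denotes extension to nonnegative real vectors by independent, mean-preserving rounding of each coordinate to an adjacent integer. Lemma 2 in Appendix B shows that, for $i\notin S$,
$$\bar Q_t(s,S)\le\bar Q_t\big(s+(\alpha-1)e_i,\;S\cup\{i\}\big).\tag{6}$$

Let $y$ be the delay vector under $\pi$, and let $S$ be the set that $\pi$ stalls. Applying (6) once for each member of $S$ gives
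$$\bar U_t(\alpha y)\le\bar Q_t\big(\alpha y+(\alpha-1)\mathbf 1_S,\,S\big).$$
On the right, all seats outside $S$ are served. A seat in $S$ gains one more unit and so reaches $\alpha(y_i+1)$. Since $\varphi$ is linear between integers,
$$\bar U_t(\alpha y)\le E_\pi\Big[\bar U_{t+1}(\alpha y')+\sum_{j\text{ completes}}\varphi(\alpha y_j)\Big].$$
Iterating, and using $\bar U_T(\alpha y)=\sum_i\varphi(\alpha y_i)$, we obtain
$$U_0(0)\le E_\pi\sum_{\text{runs}}(\alpha W-L)^+=\alpha\,\mathcal E_\pi(L/\alpha).\qquad∎$$

*Proof of Theorem 2.* Under LDF with tolerance $D'$, each terminated user has suffered $D'+1-L$ stalls at delay at least $L$. By Lemma 1, $V_t$ is nondecreasing, so resetting a terminated user's seat to zero cannot increase it. Backward induction therefore bounds the expected number of these stalls by $V_0(0)$. Proposition 2 and (5) give
$$(D'+1-L)F_{\rm LDF}(D')\le\mathcal E_{\rm LDF}(L)\le q^{-L}\mathcal E_\pi(D)\le q^{-L}(D+1)F_\pi(D).$$
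This is (4).

In case 1, put $\theta=1+4\varepsilon\le2$ and $L=\lceil\theta D\rceil\le\theta(D+1)$. Then
$$q^L\ge1-\theta\varepsilon\ge1/\theta.$$
Hence $Lq^L\ge D$ and $D'+1-L\ge\theta(D+1)$, so the factor in (4) is at most one.

In case 2, take $L=D+1$ and use $q^L\ge(D+1)/(D+2)$. ∎

### B. Sharpness

**Proposition 3.** *Fix $D'\ge D\ge1$ and $N=J=D+1$. There are periodic channel processes for which, as $P_f\to0$, the long-run termination rate of LDF with tolerance $D'$ is at least*
$$\frac{D+1}{D'+1-D}-o(1)$$
*times the least rate achievable with tolerance $D$.*

*Proof.* Let $j=D'+1-D$. A period consists of $jN$ slots of type $\mathsf S$, then $D$ slots of type $\mathsf O$, then $\lceil p^{-2}\rceil$ slots of type $\mathsf G$. With probability $1-o(1)$, a period starts with all delays zero and has no completion in its first two parts.

On this event LDF gives every user $j$ stalls in the first part, and the outage then terminates all $N$ users. A policy with tolerance $D$ can instead stall the same seat throughout the first part. It incurs $j$ terminations and enters the outage with all delays zero, so it incurs no more. The number of terminations per period is bounded independently of $p$, and the claim follows. ∎

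Thus, for small $P_f$, the least tolerance with which LDF matches every policy on every channel process lies between $2D$ and $2D+2$. More generally, for $D'>D$, the worst-case ratio as $P_f\to0$ lies between
$$\frac{D+1}{D'-D+1}\quad\text{and}\quad\frac{D+1}{D'-D}.$$
These expressions have the same form as the paging bound in [9].

## VI. Conclusions

For Markov-modulated channels, the symmetry among users does not make the MDP of [1] tractable: the problem is EXP-complete. Under a fixed threshold, and for tolerances that are short compared with a session, LDF with about twice the tolerance does at least as well as the optimum. It needs no channel statistics.

Two questions remain open. Theorem 1 does not determine the complexity for the identical two-state channels of [1], or for a constant $P_f$. Theorem 2 gives no bound when $P_fD$ is large.

## Appendix

### A. Proof of Proposition 1

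**The simulated process.** A state is a pair $s=(\tau,\omega)$ with $0\le\tau<H$. Its successor is
$$s^{b,a}=\begin{cases}(\tau+1,\Phi(\omega,b,a)),&\tau<H-1,\\ (0,\omega_0),&\tau=H-1.\end{cases}$$
Let $r(s)=1$ if $\tau=H-1$ and $\omega$ is accepting, and $r(s)=0$ otherwise.

Let $v(s)$ be the largest probability of acceptance at the end of the current pass, and put $\beta(s)=v(s)+\tau\gamma\in[0,2]$. Checking the two cases for $\tau$ gives
$$r(s)+\tfrac12\sum_b\max_a\beta(s^{b,a})=\gamma+\beta(s).\tag{7}$$

Take a circuit of fan-in two that computes $s^{b,a}$ and $r(s)$. Introduce Boolean variables for the bits of $s$, for $b$ and $a$, and for every gate, including separate output gates. Let $n$ be the number of variables.

Give variable $i$ the weight $w_i=2(n+i)\in(2n,4n]$. Any three distinct weights have eight distinct subset sums.

**Registers.** Set
$$c=16n,\qquad K=4c(2n+1)+1,\qquad J=2n+K-1.$$
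Variable $i$ has two registers $i^+$ and $i^-$, each meant to hold one token. One further *ballast* register is meant to hold $K-1$ tokens.

Number the registers $j=0,\dots,2n$. Register $j$ has an origin $o_j$, initially $4cj$, and a current set $F_j$ of even integers in $[-4n,12n]$. A token at $o_j+f$, with $f\in F_j$, lies in register $j$ and has *value* $f$.

The *rest sets* are $\{0,w_i\}$ for $i^+$, $\{0,-w_i\}$ for $i^-$, and $\{0,2\}$ for the ballast. The variable is read from $i^+$.

A configuration is *well formed* if all tokens lie in registers, with the initial origins and the rest sets, and each non-ballast register has exactly one token. It is *synchronized* if, in addition, the values in each pair $i^+,i^-$ sum to zero.

Each round declares some positions legal. Legal positions score $0$, with one exception below. Illegal positions score $-(J+3)$, and a token at such a position is a *violation*.

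**Instructions.** An instruction specifies a set $A$ of non-ballast registers, new sets $F'_j$ for $j\in A$, and an integer $\delta$ with $|\delta|\le4n$. Only $\delta$ may depend on $b$.

The instruction is executed in blocks. The first block is $A$, if it is nonempty. Every other register then forms a block by itself, with $F'_j=F_j$ and $\delta=0$. A block meant to hold $\nu$ tokens is executed as follows.

1. There are $c(\nu+1)$ rounds, of which the first $c\nu+\delta$ are active. For $j$ in the block, the whole arc $[o_j-4n,\ o_j+c+12n]$ is legal. For every other $j$, only $o_j+F_j$ is legal.
2. The origins in the block increase by $c$, and its sets become $F'_j$. One inactive round follows, in which exactly the positions $o_j+F_j$, for all $j$, are legal.

During an instruction, the legal positions of each register stay within an arc of length $2c$. These arcs start at least $4c$ apart. In a play without violations, no token can therefore leave its arc. A token outside the current block cannot move at all, since the next position is illegal. So all $c\nu+\delta$ advances go to the block.

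If the block holds $\nu$ tokens, its new values consequently lie in the new sets, and their sum increases by exactly $\delta$. Conversely, every such reassignment can be played without violation, because each required displacement $c+f'-f$ is nonnegative.

The empty instruction, applied with the rest sets, also checks the token counts. A non-ballast register receives exactly $c=16n$ advances, and each of its tokens needs at least $12n$. To avoid a violation it must hold exactly one token.

**Routines.** We use three routines.

* *Guess variable $i$.* Take $A=\{i^+,i^-\}$, the rest sets, and $\delta=0$. If the pair sums to zero, the player can choose either truth value.
* *Copy the coin into variable $i$.* First give $i^+$ and $i^-$ the set $\{0\}$, with $\delta=0$. Then restore the rest set of $i^+$ with $\delta=bw_i$. Finally restore that of $i^-$ with $\delta=-bw_i$.
* *Check a constraint on at most three variables.* Let $A$ be their positive registers. Give one of them the set of weighted sums of the satisfying assignments, and give the others $\{0\}$. A second instruction restores the rest sets. Both have $\delta=0$. Since the subset sums are distinct, a play without violations exists exactly when the constraint holds, and it leaves the variables unchanged.

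**The frame.** A frame consists of the following steps.

1. Run one inactive round with the rest sets, and then the empty instruction.
2. Copy the coin. Guess $a$ and all gate variables. Check every gate.
3. Guess the bits of $s$. Check that each equals the corresponding output bit of $s^{b,a}$.
4. Add empty instructions until the number of instructions is a multiple of $K$. The origins have now returned to their initial positions.
5. Run one inactive round with the rest sets. In this round, the position representing value $1$ of the output gate $r$ scores $1$.

The frame has polynomial size.

**Verification.** A frame with a violation scores at most $-(J+3)+J=-3$. A frame without violations starts well formed, in some state $s$. It ends well formed in a state $s^{b,a}$ and scores $r(s)$. From a synchronized start, either choice of $a$ can be realized without violations, with a synchronized end.

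For a well-formed configuration $x$ with state $s$, define
$$\beta(x)=\beta(s),\qquad\Delta(x,b)=r(s)+\max_a\beta(s^{b,a})-\beta(s).$$
For any other $x$, put $\beta(x)=\Delta(x,b)=0$. Equation (7) and the preceding paragraph prove (a) and (b). They also prove (c) for synchronized $x$.

Now let $x$ be arbitrary. The $\delta$'s in a frame sum to zero, so the number of active rounds is $cJ$ times the number of instructions. This is a multiple of $K$ and is at least $JK$.

Since $K$ is odd, the ballast values can sum to any residue modulo $K$. We can thus choose a synchronized target whose sum of positions is congruent to that of $x$. Move each token to a target position using fewer than $K$ advances. The number of unused advances is a nonnegative multiple of $K$, and we spend them all on one token. This proves (c). ∎

### B. Lemmas for Proposition 2

We use the notation of Proposition 2, and put $\lambda=q^L$ and $m=\min(m_t,N)$. Let $n_\ell(x)$ be the number of seats with delay at least $\ell$. Write $x\preceq\tilde x$ if $n_\ell(x)\le n_\ell(\tilde x)$ for all $\ell$. If $x_i=u$, define the marginal cost
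$$M_t(u,x)=U_t(x+e_i)-U_t(x).$$

**Lemma 1.** *The function $V_t$ is symmetric and nondecreasing. Suppose that $x\preceq\tilde x$ and $u\le\tilde u$, where $u$ is an entry of $x$ and $\tilde u$ is an entry of $\tilde x$. Then*
$$q^{(L-u)^+}M_t(u,x)\le M_t(\tilde u,\tilde x).\tag{8}$$

*Proof.* Let $\rho(j)$ be the sum of the first $j$ terms of an i.i.d. Bernoulli($q$) sequence. Assign these survival coins to the served seats in order of decreasing delay. One LDF step has the law
$$n'_\ell=(n_{\ell-1}-m)^++\rho(\min(n_\ell,m)),\qquad\ell\ge1,$$
and it costs $(n_L-m)^+$. Hence $V_t$ is a nondecreasing function of $n_1,\dots,n_L$ alone. In particular, $M_t\ge0$, and $M_t(u,x)=1$ for $u\ge L$.

Now condition on the survival of one designated served seat with delay $v$, and assign the coins to the other served seats. The law becomes
$$n'_\ell=(n_{\ell-1}-m)^++\mathbf 1_{\ell\le v}+\rho\big(\min(n_\ell,m)-\mathbf 1_{\ell\le v}\big).\tag{9}$$
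Write $P_v$ for expectation under (9), so that $P_0$ is the unconditioned law. Because $\rho(j)\le1+\rho(j-1)$, the right side of (9) is nondecreasing in both $n$ and $v$. This gives a monotone coupling of successors.

Let $u<L$, and tag a seat $i$ with delay $u$. Ties can be broken so that $x$ and $x+e_i$ serve the same seats. The tagged seat is stalled if $n_{u+1}\ge m$ and served otherwise. Therefore $M_T(u,x)=0$ and
$$M_t(u,x)=\begin{cases}P_0\,M_{t+1}(u+1,\cdot),&\text{tagged seat stalled},\\ q\,P_u\,M_{t+1}(u,\cdot),&\text{tagged seat served}.\end{cases}$$
It follows that $M_t\le1$, which proves (8) when $\tilde u\ge L$.

For $u\le\tilde u<L$ we use backward induction on $t$. Call the tagged seats in $x$ and $\tilde x$ *lower* and *upper*. There are three cases.

* *Both are stalled, or both are served.* Apply the monotone coupling and the induction hypothesis.

* *The lower is served and the upper is stalled.* Then $m\ge1$, and $\tilde x$ has a served seat with delay $v>\tilde u$. Keeping only the event that this seat survives gives
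$$M_t(\tilde u,\tilde x)\ge qP_vM_{t+1}(\tilde u+1,\cdot)\ge q^{L-u}\,qP_uM_{t+1}(u,\cdot)=q^{L-u}M_t(u,x).$$

* *The lower is stalled and the upper is served.* Then $n_{u+1}(\tilde x)\ge m>n_{\tilde u+1}(\tilde x)$, so $\tilde u\ge u+1$. Hence
$$M_t(\tilde u,\tilde x)=qP_{\tilde u}M_{t+1}(\tilde u,\cdot)\ge q\,q^{L-u-1}P_0M_{t+1}(u+1,\cdot)=q^{L-u}M_t(u,x).$$

In each chain, expectations with an upper argument start from $\tilde x$, and those with a lower argument start from $x$. ∎

**Lemma 2.** *Inequality (6) holds for every $s\in[0,\infty)^N$ and $i\notin S$.*

*Proof.* Fix integer delays for all seats other than $i$. With $x_i=u$, put
$$a(u)=Q_t(x,S),\qquad b(u)=Q_t(x,S\cup\{i\}).$$
The function $b$ is nondecreasing. We claim that
$$a(u)-b(u)\le(\alpha-1)\big(b(v+1)-b(v)\big)\quad\text{for all }v\ge\max(u-1,0).\tag{10}$$

If $m=0$, then $a=b$. If fewer than $m$ seats lie outside $S\cup\{i\}$, the only change is that $i$ is stalled instead of served. Then $a(u)\le b(u)$, by monotonicity of $V_{t+1}$.

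Otherwise, let $j$ be the $m$-th ranked seat outside $S\cup\{i\}$, and let $h$ be its delay. If $u\le h$, then $a(u)=b(u)$. So suppose that $u>h$.

The two allocations differ only in whether $i$ or $j$ is served. Write $\mathcal U(f,f')$ for $U_{t+1}$ with delay $f$ in seat $j$ and delay $f'$ in seat $i$, averaged over the next delays of the other seats. Up to a common additive constant,
$$a(u)=q\,\mathcal U(h+1,u)+p\,[\mathcal U(h+1,0)+\varphi(u)],$$
$$b(v)=q\,\mathcal U(h,v+1)+p\,[\mathcal U(0,v+1)+\varphi(h)].$$
At $v=u$, the first bracket is at most the second, because $V_{t+1}$ is symmetric and nondecreasing and $\varphi$ is convex.

Put $C=q[\mathcal U(h+1,u)-\mathcal U(h,u)]\ge0$. By Lemma 1,
$$q[\mathcal U(h,u+1)-\mathcal U(h,u)]\ge\lambda C,$$
so $a(u)-b(u)\le(1-\lambda)C$. For $v\ge u-1$, Lemma 1 also gives
$$b(v+1)-b(v)\ge q[\mathcal U(h,v+2)-\mathcal U(h,v+1)]\ge\lambda C.$$
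Since $(1-\lambda)/\lambda=\alpha-1$, this proves (10).

Finally, let $s_i\in[u,u+1)$ and interpolate $a$ and $b$ linearly. Applying (10) at $u$ and at $u+1$ yields
$$\bar a(s_i)-\bar b(s_i)\le(\alpha-1)\inf_{v\ge u}\big(b(v+1)-b(v)\big)\le\bar b(s_i+\alpha-1)-\bar b(s_i).$$
Averaging over the rounding of the other coordinates gives (6). ∎
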